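# Sharp limits on Gramian-based performance guarantees in cooperative networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summers and Kamgarpour certify greedy actuator selection through ratios of extreme eigenvalues of controllability Gramians. We study how large such ratios can be in stable continuous-time networks, with no bound on the size of the weights. Let $W_S$ be the Gramian of $m$ of the $n$ nodes, let $W_V$ be the Gramian of all nodes, and let $r=n/m$. Over cooperative networks (directed, with nonnegative edge weights), the supremum of $\lambda_{\min}(W_S)/\lambda_{\max}(W_V)$ is $\exp(-(1+o(1))\pi\sqrt{r/2})$ when $m=o(n/\ln^2 n)$. Up to factors polynomial in $r$, and for every $m$, the supremum is $e^{-\pi\sqrt r}$ over balanced cooperative networks and $e^{-\pi\sqrt{2r}}$ over undirected networks. Hence, when every node of such a network is a candidate actuator, the minimum eigenvalue certificate is at most $e^{-\Omega(\sqrt n)}$. The trace inverse certificate stays away from zero only if a constant fraction of the nodes is already actuated. The proofs bound the Gramian through the *phases* of the dynamics matrix, and bound the phases by counting spanning forests.

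## I. Introduction

Actuators in a large network are often chosen greedily to improve a function of the controllability Gramian. Two natural objectives, the minimum eigenvalue and the negative trace of the inverse, are not submodular. Summers and Kamgarpour [1] obtained guarantees for both by bounding their submodularity ratio and curvature and applying [2]. Each guarantee is governed by the smallest eigenvalue of a Gramian with few actuators, divided by a largest Gramian eigenvalue. They note that the first guarantee requires each actuator to control the network alone. They also observe very small Gramian eigenvalues in their experiments. It is therefore natural to ask how good these guarantees can be for the most favorable topology and weights.

Many results show that Gramians with few inputs have small eigenvalues. Bounds for networks depend on eigenvalue locations and eigenvector conditioning [3], [4], or on centrality and spectral gaps [5]. Bounds for Lyapunov equations depend on a region containing the spectrum or numerical range [6]–[8]. For self-adjoint and suitable sectorial dynamics, root-exponential decay holds without a bound on the weights [9]. These results give no uniform decay over cooperative networks, a class that includes consensus, compartmental and linearized epidemic models. A directed path can have arbitrarily ill-conditioned eigenvectors. A directed ring can have eigenvalues within an angle $O(1/n)$ of the imaginary axis.

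We prove a root-exponential limit for every stable continuous-time cooperative network, and determine the sharp constant in the exponent when $m=o(n/\ln^2n)$. We also determine the constant for balanced networks. To our knowledge, no superpolynomial limit valid for all weights was known for either class. The undirected case is included for comparison; its limit can also be derived from classical rational approximation [8], [10].

The main new tool is a Gramian inequality that involves the *sum* of the absolute phases of the dynamics matrix, whereas sector bounds involve the largest phase. In a balanced network the largest phase can be close to $\pi/2$, but we show that the average is at most $\pi/4$. A general cooperative network is then balanced separately on each range of time scales.

Section II gives definitions and three tools. Section III states the results and proves the limits. Section IV constructs networks that attain them, and Section V concludes.

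## II. Preliminaries

Throughout, $C$ is an absolute constant that may change from line to line. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of a symmetric matrix. Vector inequalities are entrywise.

### A. Gramian-based guarantees and network classes

Consider $\dot x=Ax+B_Su$, where $A\in\mathbb R^{n\times n}$ is Hurwitz. The columns of $B_S$ are the standard basis vectors indexed by $S\subseteq V=\{1,\dots,n\}$. With $L=-A$, the Gramian satisfies
$$W_S=\int_0^\infty e^{At}B_SB_S^Te^{A^Tt}dt,\qquad LW_S+W_SL^T=B_SB_S^T .$$

Propositions 1 and 2 of [1] use the quantities
$$\gamma_1=\frac{\min_\omega\lambda_n(W_\omega)}{\max_\omega\lambda_1(W_\omega)},\qquad 
\gamma_2=\frac{\min_\omega \operatorname{tr}W_\omega}{\max_\omega\operatorname{tr}W_\omega}\left(\frac{\min_\omega\lambda_n(\bar W_\omega)}{\lambda_1(\bar W_V)}\right)^2 .$$
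Here $\bar W_S=W_{S_0}+W_S$ includes base actuators, which we take to be a set of nodes $S_0$. The approximation factor derived from $\gamma_i$ lies between $\gamma_i/2$ and $\gamma_i$. Both quantities are limited by
$$\ell(A,S)=\ln\frac{\lambda_1(W_V)}{\lambda_n(W_S)}\in[0,\infty].$$
The number $e^{\ell}$ is the worst-case control energy multiplied by the largest steady-state variance under unit white noise at every node. It is unchanged when time is rescaled.

**Definition 1.** A stable network is *undirected* if $A=A^T$, with weights of either sign. It is *cooperative* if $A_{ij}\ge0$ for $i\ne j$. It is *balanced* if it is cooperative and some vector $z>0$ satisfies $Lz\ge0$ and $L^Tz\ge0$. We use the same words for $L$.

Stable consensus dynamics with leakage on a weight-balanced digraph are balanced, with $z=\mathbf 1$. For cooperative $L$, the inverse $L^{-1}=\int_0^\infty e^{At}dt$ is entrywise nonnegative.

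### B. Phases of a matrix

Write a real square matrix as $L=H+K$, with $H$ symmetric and $K$ skew-symmetric. Call $L$ *accretive* if $H\succ0$.

**Definition 2** (see [11]). Let $L$ be accretive of order $d$. Its *phases* $\phi_j\in(-\pi/2,\pi/2)$ are defined by writing the eigenvalues of $K_0=H^{-1/2}KH^{-1/2}$ as $\mathrm i\tan\phi_j$. Set
$$\Theta(L)=\sum_j|\phi_j|,\qquad \Phi(L)=\frac{\pi d}2-\Theta(L).$$

Phases are invariant under congruence. They are therefore defined for the restriction $L|_{\mathcal X}$ of the form $x^TLy$ to a subspace $\mathcal X$. The eigenvalues of $I-K_0^2$ are $\sec^2\phi_j$, and
$$\tfrac12(L^{-1}+L^{-T})=H^{-1/2}(I-K_0^2)^{-1}H^{-1/2}.\tag{1}$$

The first tool is known [11]; we include its short proof.

**Lemma 1.** The eigenvalues $\nu_j$ of a real accretive matrix $L$ satisfy $\sum_j|\arg\nu_j|\le\Theta(L)$.

*Proof.* Compress $L$ to the complex invariant subspace of the eigenvalues with positive imaginary part. Write the compression as $H_1+\mathrm iK_1$, with $H_1,K_1$ Hermitian. Follow the argument of $\det(H_1+\mathrm itK_1)$ continuously from $t=0$ to $t=1$. The eigenvalues stay in the right half-plane, so at $t=1$ their arguments sum to $\sum_j\arctan\lambda_j(H_1^{-1/2}K_1H_1^{-1/2})$. By Cauchy interlacing, this is at most the sum of the positive phases of $L$. Conjugate symmetry completes the proof. ∎

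**Lemma 2.** For $\nu\neq0$, let $g_\nu(t)=\ln|(\nu+t)/(\nu-t)|$. Then
$$\int_0^\infty g_\nu(t)\frac{dt}t=\pi\Big(\frac\pi2-|\arg\nu|\Big).$$
If $\operatorname{Re}\nu>0$, the integrals over $(b,\infty)$ and $(0,a)$ are at most $10\operatorname{Re}(\nu)/b$ and $10a\operatorname{Re}(1/\nu)$, respectively.

*Proof.* By scaling, take $\nu=e^{\mathrm i\vartheta}$. Then $g_\nu(1/t)=g_\nu(t)$, and $g_\nu(t)=2\sum_{k\text{ odd}}t^k\cos(k\vartheta)/k$ for $t<1$. The integral equals $4\sum_{k\text{ odd}}\cos(k\vartheta)/k^2=\pi(\pi/2-|\vartheta|)$.

Now let $\operatorname{Re}\nu>0$, so that $g_\nu\ge0$. If $|\nu|\ge b/2$, the whole integral is at most $\frac{\pi^2}2\cos(\arg\nu)\le\pi^2\operatorname{Re}(\nu)/b$. Otherwise, for $t\ge b$,
$$g_\nu(t)=\tfrac12\ln\Big(1+\frac{4t\operatorname{Re}\nu}{|\nu-t|^2}\Big)\le\frac{8\operatorname{Re}\nu}t .$$
This proves the first tail bound. The second follows by inverting $\nu$ and $t$. ∎

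The last tool is the strong rank-revealing factorization of Gu and Eisenstat, applied to $H^{1/2}$. We write $H/H_{TT}$ for the Schur complement.

**Lemma 3** ([12]). Let $H\succ0$ have order $d\le n$, and let $0\le k\le d$. There is an index set $T$ of size $k$ such that
$$\lambda_j(H_{TT})\ge\lambda_j(H)/n^2\quad(j\le k),\qquad \|H/H_{TT}\|\le n^2\lambda_{k+1}(H).$$
Conditions on empty matrices are void.

## III. Limits on Gramian-based guarantees

Let $\ell^*_{\rm und}$, $\ell^*_{\rm bal}$ and $\ell^*_{\rm coop}$ be the infima of $\ell(A,S)$ over the $n$-node networks of each class and over all $S$ with $|S|=m$.

**Theorem 1.** Let $n\ge2$, $1\le m\le n$ and $r=n/m$. Then
$$\big|\ell^*_{\rm und}-\pi\sqrt{2r}\big|\le C\ln 2r,\qquad \big|\ell^*_{\rm bal}-\pi\sqrt r\big|\le C\ln2r,$$
$$-Cr^{1/4}\sqrt{\ln n}\ \le\ \ell^*_{\rm coop}-\pi\sqrt{r/2}\ \le\ C\ln 2r .$$
In addition, $\ell^*_{\rm coop}\ge\pi\sqrt{r/3}-C\ln2r$. The lower bounds remain valid if $B_S$ is replaced by any $B\in\mathbb R^{n\times m}$ with $\|B\|\le1$.

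**Corollary 1.** Let every node be a candidate actuator.

1. Every cooperative network has $\gamma_1\le\exp(-(1-o(1))\pi\sqrt{n/2})$. Every balanced network has $\gamma_1\le n^Ce^{-\pi\sqrt n}$.
2. The supremum of $\gamma_1$ over undirected networks is $\exp(-\pi\sqrt{2n}+O(\ln n))$.
3. In all three classes, $\gamma_2\ge\gamma>0$ requires $|S_0|+1\ge n/\big(C(1+\ln^2\gamma)\big)$.

*Proof.* Since $\max_\omega\lambda_1(W_\omega)\ge\lambda_1(W_V)/n$, we have $\gamma_1\le ne^{-\ell(A,\{\omega\})}$ for every $\omega$. This gives the upper bounds on $\gamma_1$, and Section IV-A gives the matching undirected example.

The last claim is trivial if $S_0=V$. Otherwise $\gamma_2\le e^{-2\ell(A,S_0\cup\{\omega\})}$ for any $\omega\notin S_0$, and Theorem 1 gives $r\le C(1+\ell^2)$ in each class. ∎

The rest of this section proves the lower bounds in Theorem 1. Let $W$ be the Gramian of $B$. We may assume $W\succ0$. Rescale time so that $\lambda_1(W_V)=1$, and hence $W\succeq e^{-\ell}I$. Every eigenvalue $\mu$ of $L$ then has $\operatorname{Re}\mu\ge1/2$, as one sees by testing $LW_V+W_VL^T=I$ on a left eigenvector. Moreover, for all $\sigma>0$,
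$$\operatorname{tr}L^{-1}\le2n,\qquad 2\operatorname{tr}L\le me^\ell,\qquad \|L^{-1}\|\le2,\qquad\|(L+\sigma I)^{-1}\|\le(2\sigma)^{-1/2}.\tag{2}$$
The first bound follows from $\operatorname{Re}\mu\ge 1/2$, and the second from $2\operatorname{tr}L=\operatorname{tr}(B^TW^{-1}B)$. The third follows from $|x|^2=2x^TLW_Vx\le2|L^Tx||x|$. For the fourth, apply Cauchy–Schwarz to $\int_0^\infty e^{-\sigma t}|e^{A^Tt}x|\,dt$.

### A. A Gramian inequality in terms of phases

**Proposition 1.** Let $L=H+K$ be any real accretive matrix of order $d$. Suppose $LW+WL^T=BB^T$, where $W\succ0$ and $B$ has $m$ columns. Choose $\rho\ge\max(1,d/m)$ and $0<a\le b$ with $a\operatorname{tr}L^{-1}\le m$ and $\operatorname{tr}L\le mb$. Define
$$E_t=H+tI,\qquad\chi(t)=2t\,\|E_t^{-1/2}B\|^2\,\|W^{-1/2}E_t^{-1/2}\|^2 .$$
Then
$$\frac{2\pi\Phi(L)}m\le47+\int_a^b\ln\big(2+8\rho^2\chi(t)\big)\frac{dt}t .\tag{3}$$

*Proof.* We compare $\det(L+tI)$ with a regularized version of $\det(L-tI)$. The regularization doubles the dimension, as in the Hermitization method of random matrix theory.

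*Step 1: the doubled matrix.* Define $\theta\in(0,\pi/4)$ by $\eta=\tan\theta=1/(2\rho)$. Put
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad P=e^{2\theta J}\otimes H+\cos\theta\;\Sigma\otimes K .$$
The symmetric part of $P$ is $\cos2\theta\,(I\otimes H)\succ0$. Since $J\Sigma=-\Sigma J$, its normalized skew part $K_P$ satisfies
$$I-K_P^2=I\otimes(I-\cos^2\theta\,K_0^2)/\cos^22\theta.\tag{4}$$
Thus each phase $\phi$ of $L$ corresponds to two phases $\phi'$ of $P$ with
$$\cos\phi'\ge\cos2\theta\cos\phi\ge\cos(|\phi|+2\theta).$$
Consequently $\Phi(P)\ge2\Phi(L)-4d\theta\ge2\Phi(L)-2m$.

Clearly $\operatorname{tr}P\le2\operatorname{tr}L$. Equations (1) and (4), together with $\cos2\theta\le\cos^2\theta$, give $\operatorname{tr}P^{-1}\le2\operatorname{tr}L^{-1}$. Sum Lemma 2 over the eigenvalues of $P$ and apply Lemma 1. This yields
$$2\pi\Phi(L)\le(2\pi+40)m+\int_a^b\ln\left|\frac{\det(P+tI)}{\det(P-tI)}\right|\frac{dt}t.\tag{5}$$

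*Step 2: the two determinants.* Fix $t>0$ and set
$$M_\pm=E_t^{-1/2}(L\pm tI)E_t^{-1/2},\qquad F=E_t^{-1/2}(H-tI)E_t^{-1/2}.$$
Multiply $P\pm tI$ on both sides by $e^{-\theta J/2}\otimes E_t^{-1/2}$, noting that $e^{-\theta J/2}\Sigma e^{-\theta J/2}=\Sigma$. The results are $\cos\theta$ times
$$\begin{pmatrix}M_+&\eta F\\-\eta F&M_+^T\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}M_-&\eta I\\-\eta I&M_-^T\end{pmatrix},$$
respectively. The matrix $M_+$ is the identity plus a skew matrix, so $\|M_+^{-1}\|\le1$. Also $\|F\|\le1$. Taking Schur complements gives
$$\left|\frac{\det(P+tI)}{\det(P-tI)}\right|\le\frac{(1+\eta^2)^d(\det M_+)^2}{\det(M_-M_-^T+\eta^2I)}.\tag{6}$$

*Step 3: the rank of the input.* Let $N_\pm=(L\pm tI)W^{1/2}$. The Lyapunov equation gives
$$N_+N_+^T-N_-N_-^T=2tBB^T.$$
Hence $Y=\sqrt{2t}\,N_+^{-1}B$ is a contraction, and $N_+^{-1}N_-=(I-YY^T)^{1/2}O$ for some orthogonal $O$. Define the contraction
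$$Q=\big(I+(I-Y^TY)^{1/2}\big)^{-1}Y^TO.$$
Then $O-N_+^{-1}N_-=YQ$, that is, $N_+O=N_-+\sqrt{2t}\,BQ$. It follows that
$$|\det M_+|=|\det(M_-+Z)|,\qquad Z=\sqrt{2t}\,E_t^{-1/2}BQW^{-1/2}E_t^{-1/2}.$$
Here $\operatorname{rank}Z\le m$ and $\|Z\|^2\le\chi(t)$.

Factor $M_-+Z=\begin{pmatrix}M_-&\eta I\end{pmatrix}\begin{pmatrix}I\\Z/\eta\end{pmatrix}$. The Cauchy–Binet formula and Cauchy–Schwarz give
$$(\det M_+)^2\le\det(M_-M_-^T+\eta^2I)\,\big(1+4\rho^2\chi(t)\big)^m .$$
Finally, $(1+\eta^2)^d\le e^{m/4}\le2^m$. Substituting these bounds into (6) and (5) proves (3). ∎

**Corollary 2.** If $L=-A$ is accretive, then
$$\frac{\lambda_n(W)}{\lambda_1(W_V)}\le Cr^3\exp\Big(-2\sqrt{\pi\Phi(L)/m}\Big).$$

*Proof.* By (2), we may take $\rho=r$, $a=1/(2r)$ and $b=e^\ell$. Since $\chi(t)\le2e^\ell/t$, the logarithm in (3) is at most $\ln(18r^2e^\ell/t)$. Hence $2\pi\Phi(L)/m\le47+\frac12(\ell+\ln36r^3)^2$. Take square roots. ∎

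An undirected network has $\Phi(L)=\pi n/2$. This proves the lower bound on $\ell^*_{\rm und}$.

### B. Balanced networks

**Proposition 2.** A balanced $L$ of order $n$ is accretive, and
$$\Theta(L)\le\frac{\pi n}4,\qquad\max_j\sec\phi_j\le n .$$

*Proof.* After a congruence by $\operatorname{diag}(z)$, we may assume that all row and column sums of $L$ are nonnegative. By the matrix-tree theorem [13], the determinant of a matrix is a sum over rooted spanning forests. Each term is a product of negated off-diagonal entries and row sums. Therefore
$$p(w)=\det(L+wL^T)$$
has nonnegative coefficients.

Diagonal dominance gives $H\succeq0$. Also $\det(2H)=p(1)\ge p(0)=\det L>0$, so $H\succ0$. Since $L+wL^T=(1+w)H+(1-w)K$, we have
$$p(w)=\det L\;\prod_j\big(w+e^{2\mathrm i\phi_j}\big).$$
For $t>0$, nonnegativity of the coefficients gives $|p(-t)|\le p(t)$. By Lemma 2,
$$0\le\int_0^\infty\ln\frac{p(t)}{|p(-t)|}\frac{dt}t=\pi\sum_j\Big(\frac\pi2-2|\phi_j|\Big),$$
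which is the first inequality.

A polynomial of degree $n$ with nonnegative coefficients has no nonzero root with $|\arg w|<\pi/n$. Thus $\pi-2|\phi_j|\ge\pi/n$, and $\cos\phi_j\ge\sin(\pi/2n)\ge1/n$. ∎

Hence $\Phi(L)\ge\pi n/4$, and Corollary 2 gives the lower bound on $\ell^*_{\rm bal}$.

**Remark.** The step from nonnegative coefficients to the mean angle of the roots is a case of the Eremenko–Fryntov refinement of Obrechkoff's inequality [14].

### C. General cooperative networks

A diagonal change of coordinates balances any cooperative network. The following quantitative form is a variant of the diagonal bounded real lemma for positive systems [15].

**Lemma 4.** Let $L$ be cooperative, and let $c>0$ satisfy $\|L^{-1}\|<1/c$. There is a positive diagonal matrix $D$ such that $M=D^{1/2}LD^{-1/2}$ is balanced and $M+M^T\succeq c(D+D^{-1})$.

*Proof.* The matrix $N=cL^{-1}$ is nonnegative and invertible, with $\|N\|<1$. A Neumann series gives $u,v>0$ with $u=N(v+\mathbf 1)$ and $v=N^T(u+\mathbf 1)$. Thus $Lu\ge cv$ and $L^Tv\ge cu$.

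Take $D_{ii}=v_i/u_i$ and $z_i=\sqrt{u_iv_i}$. Then $Mz\ge cDz$ and $M^Tz\ge cD^{-1}z$, so $M$ is balanced. The symmetric matrix $M+M^T-c(D+D^{-1})$ has nonpositive off-diagonal entries and maps $z$ to a nonnegative vector. It is therefore positive semidefinite. ∎

**Proposition 3.** Every cooperative network has $\ell\ge\pi\sqrt{r/3}-C\ln2r$.

*Proof.* By (2), Lemma 4 applies with $c=1/3$. In the new coordinates the input matrix is $D^{1/2}B$, and the Gramian is $D^{1/2}WD^{1/2}\succeq e^{-\ell}D$. Since $E_t\succeq(D+D^{-1})/6$, we get $\chi(t)\le72te^\ell$.

Apply Propositions 1 and 2 with $\rho=r$, $a=1/(2r)$ and $b=e^\ell$. The logarithm in (3) is at most $\ell+\max(0,\ln t)+C\ln2r$. Therefore $\pi^2r/2\le47+\frac32(\ell+C\ln2r)^2$. ∎

To obtain the sharp constant, we choose a different $D$ for each range of time scales. This requires a local version of Proposition 2.

**Lemma 5.** Let $M=H+K$ be balanced of order $n\ge2$, and write $|x|_H^2=x^THx$. Let $\mathcal X$ be a real invariant subspace on which the eigenvalues of $M$ have moduli in $[s_1,s_2]$, where $s_1>0$. Then
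$$n^{-3}s_1|x|^2\le|x|_H^2\le ns_2|x|^2\qquad(x\in\mathcal X).\tag{7}$$
If $M$ has $N$ eigenvalues with moduli in $[n^{-18}s_1,n^{18}s_2]$, counted with multiplicity, then
$$\Theta(M|_{\mathcal X})\le\frac{\pi N}4+3 .$$

*Proof.* Proposition 2 gives
$$|x^TMy|\le n|x|_H|y|_H\quad\text{for all }x,y.\tag{8}$$
Let $M_1$ and $H_1$ be the orthogonal compressions of $M$ and $H$ to $\mathcal X$. Then $\operatorname{tr}H_1=\operatorname{tr}M_1\le ns_2$. By (1) and (8), $\operatorname{tr}H_1^{-1}\le n^2\operatorname{tr}M_1^{-1}\le n^3/s_1$. This proves (7).

*Step 1: a small balanced matrix.* Put $\delta=n^{-17}s_1$ and $\Lambda=n^{15}s_2$. Apply (7) to the two spectral subspaces with moduli below $n^{-18}s_1$ and above $n^{18}s_2$. By the Courant–Fischer theorem, $H$ has at most $N$ eigenvalues in $(\delta,\Lambda]$.

Apply Lemma 3 to $H$, with $k$ equal to the number of its eigenvalues above $\delta$, to obtain a set $T$. Apply it again to $H_{TT}$, with $k$ equal to the number of eigenvalues of $H$ above $\Lambda$, to obtain $F\subseteq T$. Then
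$$|T\setminus F|\le N,\qquad\|H/H_{TT}\|\le n^2\delta,\qquad H_{FF}\succeq n^{-4}\Lambda I .$$

Let $\mathcal Y$ be the space of vectors $y$ supported on $T$ with $(My)_F=0$. In the coordinates $y_{T\setminus F}$, the form $M|_{\mathcal Y}$ is the Schur complement $\tilde M=M_{TT}/M_{FF}$. In particular $\tilde M$ is accretive.

The matrix $\tilde M$ is also balanced. Its off-diagonal entries are nonpositive because $M_{FF}^{-1}\ge0$ entrywise. With $q=M_{TT}z_T\ge0$, we have
$$\tilde Mz_{T\setminus F}=q_{T\setminus F}-M_{T\setminus F,F}M_{FF}^{-1}q_F\ge0,$$
and the same holds for the transpose. Proposition 2 now gives $\Theta(M|_{\mathcal Y})\le\pi N/4$.

*Step 2: $\mathcal X$ is nearly contained in $\mathcal Y$.* Take $x\in\mathcal X$ with $|x|_H=1$. Let $x'$ be its $H$-orthogonal projection onto the vectors supported on $T$. By (7),
$$|x-x'|_H\le n\sqrt\delta\,|x|\le n^{-6}.$$
Let $f$ be the vector supported on $F$ with $(Mf)_F=(Mx')_F$. Then $x'-f\in\mathcal Y$.

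Since $Mx\in\mathcal X$, (7) and (8) give $|Mx|^2\le n|Mx|_H\le n\sqrt{ns_2}\,|Mx|$. Also $|f|\le n^2\Lambda^{-1/2}|f|_H$. Therefore
$$|f|_H^2=f^TMx'\le|f||Mx|+n|f|_H|x-x'|_H\le(n^{-4}+n^{-5})|f|_H .$$
So the linear map $\mathcal J:x\mapsto x'-f$ satisfies $|\mathcal Jx-x|_H\le\epsilon|x|_H$ on $\mathcal X$, with $\epsilon=2n^{-4}$.

*Step 3: comparing phases.* Let $K_{\mathcal X}$ and $K_{\mathcal Y}$ represent $K$ in $H$-orthonormal bases of the two spaces. Their singular values are the tangents of the absolute phases, and are at most $n$. By (8),
$$\|K_{\mathcal X}-\mathcal J^TK_{\mathcal Y}\mathcal J\|\le3n\epsilon,\qquad\|\mathcal J\|\le1+\epsilon.$$
Each singular value of $K_{\mathcal X}$ thus exceeds the corresponding one of $K_{\mathcal Y}$ by at most $6n\epsilon$. Since $\arctan$ is increasing and 1-Lipschitz,
$$\Theta(M|_{\mathcal X})\le\Theta(M|_{\mathcal Y})+6n^2\epsilon\le\pi N/4+3.\qquad∎$$

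**Proposition 4.** Every cooperative network with $n\ge2$ has $\ell\ge\pi\sqrt{r/2}-Cr^{1/4}\sqrt{\ln n}$.

*Proof.* If $r<\ln^2n$, the claim follows from $\ell\ge0$. Otherwise set
$$\Delta=r^{1/4}\sqrt{\ln n}\ge\ln n,\qquad\varepsilon=(\ln n)/\Delta.$$

*Step 1: one window.* Suppose that $d\ge1$ eigenvalues of $L$ have moduli in the window $[s,se^\Delta)$. Let $N$ be the number with moduli in the enlarged window $[n^{-19}s,n^{19}se^\Delta]$. Put $\sigma=n^{-19}s$.

By (2) and Lemma 4, there is a positive diagonal $D$ such that $M=D^{1/2}(L+\sigma I)D^{-1/2}$ is balanced. Its symmetric part $H$ satisfies
$$2H\succeq\sqrt\sigma\,(D+D^{-1}).\tag{9}$$
Let the columns of $U$ be an orthonormal basis of the real invariant subspace of $M^T$ that corresponds to these $d$ eigenvalues. Define
$$L_1=U^TMU-\sigma I,\qquad B_1=U^TD^{1/2}B,\qquad W_1=U^TD^{1/2}WD^{1/2}U .$$
Invariance gives $L_1W_1+W_1L_1^T=B_1B_1^T$. The eigenvalues of $L_1$ are exactly those of $L$ in the window.

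Apply Lemma 5 to $M^T$, with $s_1=s$ and $s_2=2se^\Delta$. Every eigenvalue $\mu+\sigma$ counted there has $|\mu|$ in the enlarged window. Hence
$$n^{-3}sI\preceq U^THU\preceq2nse^\Delta I,\qquad\Theta(U^TMU)\le\pi N/4+3 .$$
The symmetric part of $L_1$ is therefore at least $(1-n^{-16})U^THU$. So $L_1$ is accretive, and its absolute phases are at most $(1-n^{-16})^{-1}$ times those of $U^TMU$. This gives
$$\Phi(L_1)\ge\pi d/2-\pi N/4-4 .$$

Let $\kappa=4nse^\Delta/\sqrt\sigma$. By (9), both $U^TDU$ and $U^TD^{-1}U$ are at most $\kappa I$. By Cauchy–Schwarz, the latter bound implies $U^TDU\succeq\kappa^{-1}I$. Thus $\|B_1\|^2\le\kappa$ and $\|W_1^{-1}\|\le\kappa e^\ell$.

Apply Proposition 1 to $(L_1,B_1,W_1)$ with $\rho=n$, $a=s/n$ and $b=nse^\Delta$. On $[a,b]$ we have $\chi(t)\le2\kappa^2e^\ell/t\le n^Ce^{\ell+2\Delta}$. Since $\ln(b/a)=\Delta(1+2\varepsilon)$ and $\Delta\ge\ln n$, we obtain
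$$\pi^2d-\frac{\pi^2}2N\le m\Delta(1+2\varepsilon)(\ell+C\Delta).\tag{10}$$

*Step 2: summing over windows.* Let $h=\max_iL_{ii}$. The matrix $hI-L$ is nonnegative, so by Perron–Frobenius and stability its spectral radius is below $h$. In particular, all $L_{ii}$ are positive. By (2), every eigenvalue of $L$ satisfies
$$1/2\le|\mu|\le2h\le2\operatorname{tr}L\le ne^\ell.$$

Partition $(0,\infty)$ into windows of logarithmic length $\Delta$. At most $(\ell+4\Delta)/\Delta$ of them contain an eigenvalue modulus. Under a uniformly random offset of the partition, each eigenvalue lies in $1+38\varepsilon$ enlarged windows on average. Fix an offset with $\sum N\le(1+38\varepsilon)n$.

Since $\sum d=n$, summing (10) over the nonempty windows gives
$$\frac{\pi^2r}2(1-38\varepsilon)\le(1+2\varepsilon)(\ell+C\Delta)^2 .$$
Hence $\ell\ge\pi\sqrt{r/2}\,(1-40\varepsilon)-C\Delta$. The claim follows because $\varepsilon\sqrt r=\Delta$. ∎

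## IV. Case Studies

We now prove the upper bounds in Theorem 1. It suffices to treat $m=1$. For general $m$, take $m$ disjoint networks, each with $\lfloor r\rfloor$ or $\lceil r\rceil$ nodes and one actuator. Rescale each so that $\lambda_1(W_V)=1$. The value of $\ell$ for the union is then the largest value among the components. A single node has $\ell=0$, so we assume $n\ge2$ below.

Two examples use the tapered pole spacing familiar from rational approximation [10], [16]. Let $k\ge0$ be increasing on $(-\infty,0)$ and decreasing on $(0,\infty)$, and let $y_i=c\sqrt i$. Comparison with an integral gives
$$\sum_{i\ne j}k(y_i-y_j)\le\frac2{c^2}\int_0^\infty y\,k(y-y_j)\,dy\le\frac2{c^2}\Big(y_j\int_{\mathbb R}k+\int_{\mathbb R}|u|k(u)\,du\Big).\tag{11}$$

### A. An undirected network

Let $y_j=\pi\sqrt{2j}$ and $\alpha_j=e^{y_n-y_j}$. Choose an orthogonal matrix $Q$ whose entries all have modulus at least $1/n$. For $n\ge3$ take $Q=I-\frac2n\mathbf 1\mathbf 1^T$, and for $n=2$ take a rotation by $\pi/4$. Set $A=-Q\operatorname{diag}(\alpha)Q^T$, so that $\lambda_1(W_V)=1/2$.

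For any node $\omega$, the matrix $Q^TW_\omega Q$ has entries $Q_{\omega i}Q_{\omega j}/(\alpha_i+\alpha_j)$. The formula for the inverse of a Cauchy matrix gives
$$\operatorname{tr}W_\omega^{-1}=\sum_j\frac{2\alpha_j}{Q_{\omega j}^2}\prod_{i\ne j}\Big(\frac{\alpha_i+\alpha_j}{\alpha_i-\alpha_j}\Big)^2 .$$
Apply (11) with $k(u)=\ln\coth(|u|/2)$, whose integral is $\pi^2/2$ by Lemma 2. The $j$th product is at most $Ce^{y_j}$. Hence
$$\lambda_n(W_\omega)\ge e^{-\pi\sqrt{2n}}/(Cn^3)\quad\text{for every node }\omega.$$
This proves the upper bound on $\ell^*_{\rm und}$ and supplies the example for Corollary 1.

### B. A directed pathWrite $\|G\|_2^2=\frac1{2\pi}\int_{\mathbb R}|G(\mathrm i\omega)|^2d\omega$. Given $\alpha_1>\dots>\alpha_n>0$, define
$$\psi_j(s)=\frac1{s+\alpha_j}\prod_{i<j}\frac{\alpha_i}{s+\alpha_i},\qquad 
k(u)=\begin{cases}\ln(1+2e^u),&u\le0,\\[2pt] \ln\dfrac{2+e^{-u}}{2-e^{-u}},&u\ge0.\end{cases}$$
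We use the dilogarithm identities $\mathrm{Li}_2(-2)+\mathrm{Li}_2(-\frac12)=-\frac{\pi^2}6-\frac12\ln^22$ and $\mathrm{Li}_2(\frac12)=\frac{\pi^2}{12}-\frac12\ln^22$. They give
$$\int_{\mathbb R}k=-\mathrm{Li}_2(-2)-\mathrm{Li}_2(-\tfrac12)+\mathrm{Li}_2(\tfrac12)=\frac{\pi^2}4 .$$

**Lemma 6.** If $G=\sum_jc_j\psi_j$, then
$$|c_j|^2\le C\alpha_je^{2\Sigma_j}\|G\|_2^2,\qquad\text{where }\ \Sigma_j=\sum_{i\ne j}k\big(\ln(\alpha_j/\alpha_i)\big).$$

*Proof.* Let $q(s)=\prod_{i<j}(1+s/\alpha_i)$. For $i<j$, the function $q\psi_i$ is a polynomial. For $i=j$, it equals $1/(s+\alpha_j)$. For $i>j$, it is $O(s^{-2})$ at infinity and has all its poles in $|s|\le\alpha_j$. Thus
$$c_j=\frac1{2\pi\mathrm i}\oint_{|s|=2\alpha_j}G(s)q(s)\,ds .$$
In the right half-plane, Cauchy–Schwarz gives $|G(s)|\le\|G\|_2/\sqrt{2|\operatorname{Re}s|}$. In the left half-plane, the same bound holds for $G(s)\prod_i\frac{s+\alpha_i}{s-\alpha_i}$, which has the same norm and no poles there. On the contour, the triangle inequality now gives
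$$|G(s)q(s)|\le3e^{\Sigma_j}\|G\|_2/\sqrt{2|\operatorname{Re}s|}.$$
The integral of $|\operatorname{Re}s|^{-1/2}$ with respect to arc length is at most $C\sqrt{\alpha_j}$. ∎

Set $\ell_0=\pi\sqrt{n/2}$, $\alpha_1=ne^{\ell_0}$ and $\kappa_1=1$. For $j\ge2$, set $\alpha_j=e^{\ell_0(n-j)/n}$ and $\kappa_j=\sqrt{\alpha_j}$. Consider the cooperative path
$$\dot x_1=-\alpha_1x_1+u,\qquad\dot x_j=-\alpha_jx_j+\frac{\alpha_{j-1}\kappa_j}{\kappa_{j-1}}x_{j-1}\quad(j\ge2).$$
Its first node acts as a fast amplifier. The transfer function from $u$ to $x_j$ is $\kappa_j\psi_j$, so
$$\xi^TW\xi=\Big\|\sum_j\xi_j\kappa_j\psi_j\Big\|_2^2 .$$

The numbers $\ln\alpha_j$ are at least $\ell_0/n$ apart. Hence $\Sigma_j\le(n/\ell_0)\pi^2/4=\ell_0/2$. Since $k(u)\le2e^{-u}$ for $u\ge0$, we also have $\Sigma_1\le2$. Lemma 6 yields $|\xi|^2\le Cne^{\ell_0}\,\xi^TW\xi$.

For $i\le j$, the transfer function from an input at node $i$ to $x_j$ has squared norm at most $\kappa_j^2/(2\alpha_j\kappa_i^2)\le1/2$. Thus $\lambda_1(W_V)\le\operatorname{tr}W_V\le n^2$. We conclude that $\ell\le\pi\sqrt{n/2}+3\ln n+C$.

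### C. A balanced network

Set $\alpha_j=(n+1)e^{\pi(\sqrt n-\sqrt j)}$ for $j<n$, and $\alpha_n=1$. Let $w_j=\alpha_j-1$. Number the nodes $0,\dots,n-1$ and consider
$$\dot x_0=-x_0+\sum_{j=1}^{n-1}(w_j-w_{j+1})(x_j-x_0)+u,\qquad\dot x_j=-x_j+w_j(x_{j-1}-x_j)\quad(j\ge1).$$
This is a path with return edges to node $0$. All row and column sums of $A$ equal $-1$. The network is therefore balanced, with $A+A^T\preceq-2I$ and $\lambda_1(W_V)\le1/2$.

Let $X_j$ be the transfer function from $u$ to $x_j$, and let $f_j=\prod_{i=1}^jw_i/(s+\alpha_i)$. Then $X_j=f_jX_0$, and summing the state equations gives $\sum_jX_j=1/(s+1)$. Moreover, $f_n=0$ and
$$f_{i-1}-f_i=(s+1)\vartheta_i\psi_i,\qquad\vartheta_i=\prod_{p<i}\frac{w_p}{\alpha_p}\in[1/e,1].$$
For $\xi\in\mathbb R^n$, telescoping gives
$$G:=\Big(\sum_{j=0}^{n-1}f_j\Big)\Big(\sum_{j=0}^{n-1}\xi_jX_j\Big)=\sum_{i=1}^nc_i\psi_i,\qquad c_i=\vartheta_i\sum_{j<i}\xi_j .$$
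It follows that $|\xi|\le2e|c|$. Since $|f_j|\le1$ on the imaginary axis, we also have $\|G\|_2^2\le n^2\,\xi^TW\xi$.

Replacing $\alpha_n$ by $n+1$ only increases the quantities $\alpha_je^{2\Sigma_j}$. After this replacement, (11) with $y_i=\pi\sqrt i$ gives $2\Sigma_j\le\pi\sqrt j+C$. By Lemma 6, $|c_j|^2\le Cne^{\pi\sqrt n}\|G\|_2^2$ for every $j$. Hence $\ell\le\pi\sqrt n+4\ln n+C$. This completes the proof of Theorem 1.

### D. Networks outside the theorem

The limits fail for directed networks with weights of both signs. Let $n$ be odd, and let $A=-\frac12I+\tau K$, where $K$ is a real skew-symmetric circulant matrix with distinct eigenvalues. In the Fourier basis, $W_\omega$ has diagonal entries $1/n$, and its other entries tend to zero as $\tau\to\infty$. Thus $\gamma_1\to1$.

They also fail in discrete time. Let $A=\varrho\Pi$, where $\Pi$ is the cyclic shift and $0<\varrho<1$. Each single-node Gramian is diagonal, with entries $\varrho^{2j}/(1-\varrho^{2n})$ for $0\le j<n$. Thus $\gamma_1=\varrho^{2(n-1)}\to1$ as $\varrho\to1$.

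## V. Conclusions

In stable continuous-time networks that are undirected, balanced or cooperative, the best possible Gramian ratio decays root-exponentially in the number of nodes per actuator. The constants in the exponent are $\pi\sqrt2$, $\pi$ and $\pi/\sqrt2$, respectively. The last is established for $m=o(n/\ln^2n)$; for larger $m$ with $n/m\to\infty$, we only place it between $\pi/\sqrt3$ and $\pi/\sqrt2$.

These results limit the certificates of [1] for every choice of weights in these classes. They do not bound the true submodularity ratio or the actual performance of the greedy algorithm. For $\gamma_1$ itself we have the sharp constant only in the undirected class, since our directed examples are analyzed from one designated node. Useful guarantees for sparsely actuated networks in these classes must rest on information beyond this ratio of extreme eigenvalues.
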